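# Inference on Homophily at the Optimal Rate in a Network with Arbitrary Dependence

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the network model in which two nodes are linked when a homophily term plus their node parameters exceeds a latent variable. The joint distribution of the latent variables is unknown and unrestricted. Suppose that the node attributes are a random sample from a smooth density, independent of the unobserved terms, and that a positive fraction of the pairs respond to them. We show that the direction of the homophily parameter can then be estimated from one network on $n$ nodes at rate $1/n$, the optimal rate for independent edges. We also construct confidence sets whose coverage holds uniformly over all arrays of latent variables. The results apply to the probit network model for every covariance matrix with smallest eigenvalue bounded away from zero. In this class, neither the node parameters nor the length of the homophily parameter can be consistently estimated. Under a spectral condition, we extend the method to node parameters that are arbitrarily correlated with the attributes.

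## 1 Introduction

Observed networks usually display degree heterogeneity, homophily and dependence among edges. The first two features are well understood in the absence of the third. Models with one or two parameters per node go back to Holland and Leinhardt (1981), and Chatterjee, Diaconis and Sly (2011) prove consistency in the $\beta$-model. With covariates, the homophily parameter of a dense network can be estimated at rate $1/n$ [Graham (2017), Dzemski (2019), Yan et al. (2019)]. Gao (2020), Candelaria (2020) and Qu et al. (2024) allow an unknown error distribution, and Zeleneev (2026) allows nonparametric latent heterogeneity. In these works, dyads are independent given the characteristics of the nodes.

Yan (2018) introduces the probit network model to remove this assumption. Its edges are obtained by thresholding a normal vector with a general covariance matrix. He proves that a moment estimator of the node parameters is consistent in two cases: all correlations are nonpositive, or all are nonnegative and those between adjacent edges are exponentially small. He also formulates the model with covariates, without a theory for it, and leaves asymptotic distributions open. Later results for dependent edges likewise control the dependence, for example through known subpopulations [Stewart and Schweinberger (2020)] or a dependency graph [Shi et al. (2026)].

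We ask what one network reveals when the dependence is both arbitrary and unknown. One might expect very little. Even when dependence arises only from shared nodes, the usual dyadic regression estimators slow down to rate $n^{-1/2}$ [Graham (2019)], because the attributes have a chance association of that order with the latent features of the nodes.

We show that the direction of the homophily parameter, which gives the signs and relative sizes of the coefficients, can nevertheless be estimated at rate $1/n$. The accompanying confidence set is valid for every array of latent variables (Theorem 1). The rate is optimal, and no function of the homophily parameter other than a function of its direction can be consistently estimated (Theorem 2). When the node parameters are correlated with the attributes, the rate persists in the probit network model if the largest eigenvalue of the covariance matrix is at most $n^{1/3-\eta}$. The limit distribution is then normal and does not depend on that matrix (Theorem 3). We know of no earlier estimator that attains the independent-edge rate without restricting the dependence.

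The closest ideas come from linear regression, where random regressors can make the usual standard errors valid under unknown correlation [Barrios et al. (2012), Chetverikov et al. (2023), Zhang et al. (2024)]. Here the response is nonlinear, and $n$ random attributes must protect about $n^2/2$ observations. Our construction borrows tetrad differences from Charbonneau (2017) and Graham (2017), kernel matching from work such as Honoré and Kyriazidou (2000), a rank criterion from Han (1987), and multipliers for degenerate $U$-statistics from Dehling and Mikosch (1994). The new step is to match all four indices of a tetrad, which makes the estimating function degenerate for every value of the latent array.

Section 2 states the model and the estimator. Section 3 gives their asymptotic properties. Section 4 treats node parameters correlated with the attributes, and Section 5 discusses what remains open. The proofs are in the Appendix.

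## 2 Model and estimation

Let $(a_{ij})$ be the adjacency matrix of a simple undirected graph on $n$ nodes, and let $N=n(n-1)/2$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm and $\operatorname{avg}$ for an average over distinct indices. Smooth means infinitely differentiable.

### 2.1 Model

Node $i$ has an observed attribute vector $X_i$. It may include finitely valued coordinates, in which case derivatives refer to the continuous ones. Put $Z_{ij}=g(X_i,X_j)\in\mathbb R^p$, where $p\ge2$ and $g$ is known, symmetric and locally Lipschitz. The model is

$$
a_{ij}=1(Z_{ij}^\top\gamma+\alpha_i+\alpha_j\ge u_{ij}),\qquad i<j, \tag{1}
$$

with a fixed $\gamma\ne0$. The probit network model is the case $u\sim N(0,\Sigma)$ with $\Sigma$ a correlation matrix. Our target is $\theta=\gamma/|\gamma|$.

**Condition 1.** The $X_i$ are i.i.d. with a fixed, unknown density $f$ of compact support, and are independent of $(\alpha,u)$.

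Nothing is assumed here about the law of $(\alpha,u)$. It may contain communities, latent positions, common shocks or correlated triangles, and it may change with $n$. Define the index $\mu_b(x,y)=b^\top g(x,y)$ and the thresholds $t_{ij}=t_{ji}=(u_{ij}-\alpha_i-\alpha_j)/|\gamma|$. Then

$$
a_{ij}=1\{\mu_\theta(X_i,X_j)\ge t_{ij}\}. \tag{2}
$$

Let $F_n$ be the empirical distribution of the thresholds.

### 2.2 Estimation

A tetrad is a cycle on four distinct nodes, with edges $e\in\{12,23,34,41\}$. For values $y_e$ on its edges, put $\Delta y=y_{12}-y_{23}+y_{34}-y_{41}$. For attributes $\mathbf x=(x_1,\dots,x_4)$ and a unit vector $b$, let $m_b(\mathbf x)=(\mu_{b,e})_e\in\mathbb R^4$ collect the four indices. The tetrad is *balanced at level $t$* if all four equal $t$.

Suppose that a tetrad is balanced for $b=\theta$, and exchange the attributes of two opposite nodes. By (2), none of the four links changes, whatever the thresholds are. The density of the attributes is also unchanged, but $\Delta Z$ changes sign. Hence $\Delta Z\,\Delta a$ has mean zero among balanced tetrads, even given the attributes of the other two nodes. We turn this into an estimating equation.

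Call $(b,\mathbf x)$ *regular* if, at each vertex $v$ of the cycle, $f$ is smooth near $x_v$, $g$ is smooth near $(x_v,x_{v+1})$, and the two gradients $\nabla_{x_v}\mu_b(x_v,x_{v\pm1})$ are linearly independent. We choose a trimming function $\chi$ as follows.

**Condition 2.** The function $\chi(b,\mathbf x)\ge0$ is smooth and invariant under the eight symmetries of the cycle. Its support is compact and consists of regular points.

If $f$ and $g$ are smooth, one can multiply a cutoff in $\mathbf x$ by smooth functions of the four Gram determinants that vanish near zero. This requires no knowledge of $f$ or $\theta$.

Let $L$ be a smooth kernel supported in $[-1,1]$, with integral one and vanishing moments of orders $1,\dots,s-1$. Take $h=n^{-\kappa}$ with $1/s<\kappa<1/3$, for example $s=4$ and $\kappa=0.3$. Define

$$
K_h(z)=\int\prod_e\frac1hL\Big(\frac{z_e-t}{h}\Big)dt,\qquad
q_b(\mathbf x)=\chi(b,\mathbf x)K_h(m_b(\mathbf x))(I-bb^\top)\Delta g(\mathbf x),
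$$

$$
H_{ij}(b)=\operatorname*{avg}_{k,l}\,q_b(X_i,X_j,X_k,X_l)(a_{ij}-a_{jk}+a_{kl}-a_{li}),\qquad
S(b)=\operatorname*{avg}_{i,j}H_{ij}(b).
$$

To exclude distant roots of $S$, we use the rank criterion

$$
R_n(b)=\operatorname*{avg}_{i,j,k,l}\,(a_{ij}-a_{kl})\operatorname{sgn}\{b^\top(Z_{ij}-Z_{kl})\}.
$$

Let $B_n$ consist of the unit vectors at distance at most $n^{-1/2}$ from $\{b:R_n(b)\ge\max R_n-n^{-1/3}\}$. The estimator $\widehat\theta$ is a minimizer of $|S(b)|$ over $B_n$.

For inference, draw independent symmetric signs $\xi_1,\dots,\xi_n$ and put

$$
S^*(b)=4\operatorname*{avg}_{i,j}\xi_i\xi_jH_{ij}(b).
$$

Fix $\nu\in(0,1)$, and let $c_n(b)$ be the $(1-\nu)$-quantile of $|S^*(b)|$ given the data. For $\varepsilon\ge0$, the confidence set is

$$
C_n^\varepsilon=\{b\in B_n:|S(b)|\le c_n(b)+\varepsilon/n\}.
$$

## 3 Asymptotic properties

Let $J(t)$ be the value at $(t,t,t,t)$ of the density of the matrix-valued measure

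$$
B\longmapsto \mathbb E\big[\chi(\theta,\mathbf X)\Delta Z\Delta Z^\top1\{m_\theta(\mathbf X)\in B\}\big],\qquad \mathbf X=(X_1,\dots,X_4).
$$

By Lemma 6.1, $J$ is smooth with compact support. By the coarea formula, $J(t)$ is a weighted surface integral of $\Delta g\Delta g^\top$. Its range is therefore spanned by the vectors $\Delta g(\mathbf x)$ for which $\mathbf x$ is balanced at level $t$ and $\chi(\theta,\mathbf x)\prod_vf(x_v)>0$. These vectors are orthogonal to $\theta$. We call $t$ *informative* if they span $\theta^\perp$. Informative levels form an open set.

For example, let $X_i\in\mathbb R^p$ and $g(x,y)=z(x-y)$ with $z(r)=-(r_1^2,\dots,r_p^2)$. Suppose that $f$ is smooth and that $\theta$ has positive coordinates. A parallelogram with sides $r,r'$ is balanced at level $t$ when $\theta^\top z(r)=\theta^\top z(r')=t$. It then has $\Delta g=2\{z(r)-z(r')\}$, and it is regular whenever this vector is nonzero. These differences span $\theta^\perp$. So any negative $t$ close to zero is informative once $\chi$ is positive at $p-1$ suitable parallelograms.

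If all thresholds lie outside the range of the index, the graph does not depend on the attributes. For estimation we must exclude such arrays.

**Condition 3.** There is a compact set $\mathcal I$ of informative levels such that $1/F_n(\mathcal I)=O_p(1)$.

This concerns only the histogram of the thresholds. Their arrangement over the pairs is unrestricted.

**Theorem 1.** *Assume Conditions 1 and 2.*

*(1) For every $\varepsilon>0$,*

$$
\liminf_{n\to\infty}\ \inf_{(t_{ij})\in\mathbb R^N}\mathbb P\big(\theta\in C_n^\varepsilon\mid(t_{ij})\big)\ge1-\nu .
$$

*(2) If Condition 3 also holds, then for every $\varepsilon\ge0$,*

$$
|\widehat\theta-\theta|=O_p(n^{-1}),\qquad \sup_{b\in C_n^\varepsilon}|b-\theta|=O_p(n^{-1}).
$$

*Moreover, $\widehat\theta-\theta=J_n^+S(\theta)+o_p(n^{-1})$, where $J_n^+$ is the Moore–Penrose inverse of $J_n=\int J(t)\,dF_n(t)$.*

**Corollary 1.** *Consider the probit network model under Conditions 1 and 2, with bounded node parameters and at least one informative level. If the smallest eigenvalue of $\Sigma$ is bounded away from zero, then all conclusions of Theorem 1 hold.*

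The corollary places no restriction on the signs or the pattern of the correlations, and $\|\Sigma\|$ may be of order $n^2$. The next theorem shows that neither its rate nor its target can be improved.

**Theorem 2.** *Consider the probit network model under Condition 1.*

*(1) Even if $\Sigma=I$ and $\alpha$ is known, no estimator of $\theta$ has error $o_p(n^{-1})$ uniformly over a neighborhood of $\gamma$.*

*(2) Let $\Sigma=(1-r)I+r\mathbf 1\mathbf 1^\top$ with unknown $r\in[1/4,3/4]$. Then $\alpha_1$ has no consistent estimator. If a function of $\gamma$ has a consistent estimator, then it depends on $\gamma$ only through $\theta$.*

## 4 Extensions

We now let $\alpha_i$ depend on $X_i$, as in Graham (2017). Assume that the pairs $(X_i,\alpha_i)$ are i.i.d. with a fixed density of compact support. Assume also that they are independent of $u\sim N(0,\Sigma)$, where $\Sigma$ is an unknown, possibly singular, correlation matrix. Put

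$$
\tau_i=\alpha_i/|\gamma|,\quad W_i=(X_i,\tau_i),\quad
\mu_b(W_i,W_j)=b^\top Z_{ij}+\tau_i+\tau_j,\quad t_{ij}=u_{ij}/|\gamma|.
$$

Then (2) holds with $W$ in place of $X$, and each threshold has distribution function $F(t)=\Phi(|\gamma|t)$. In this section, regularity, $\chi$, $q_b$ and $J(t)$ all refer to $W$ and this index.

The $\tau_i$ are estimated in two stages. Set aside the first $n_0=\lceil n/\log n\rceil$ nodes as a reference set, indexed by $r,r'$. First solve the moment equations

$$
\sum_{r<r'}Z_{rr'}(a_{rr'}-\tilde p_{rr'})=0,\qquad \sum_{r'\ne r}(a_{rr'}-\tilde p_{rr'})=0\quad\text{for all }r,
$$

where $\tilde p_{rr'}=\Phi(Z_{rr'}^\top\tilde\gamma+\tilde\alpha_r+\tilde\alpha_{r'})$. Then, for each remaining node $i$, solve

$$
\sum_r\{a_{ir}-\Phi(Z_{ir}^\top\tilde\gamma+\widehat\alpha_i+\tilde\alpha_r)\}=0 .
$$

Estimates may be defined arbitrarily when a solution does not exist. Apply Section 2.2 to the remaining nodes with attributes $\widehat W_i=(X_i,\widehat\alpha_i/|\tilde\gamma|)$. For $B_n$, take the unit vectors within $1/\log n$ of $\tilde\gamma/|\tilde\gamma|$.

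Let $w_\theta(W_1,W_2)=\lim_{h\to0}\mathbb E[q_\theta\mid W_1,W_2]$, which exists by Lemma 6.3, and define

$$
\bar J=\int J(t)\,dF(t),\qquad \Omega=16\,\mathbb E\big[w_\theta w_\theta^\top F(\mu_\theta)\{1-F(\mu_\theta)\}\big].
$$

**Theorem 3.** *In this setting, assume Condition 2 and that some level is informative. Suppose that $\|\Sigma\|\le\Lambda\le n^{1/3-\eta}$ for a fixed $\eta>0$, and choose $1/s<\kappa\le\eta/5$. Then*

$$
\sqrt N(\widehat\theta-\theta)\xrightarrow{d}N(0,\bar J^+\Omega\bar J^+),\qquad \mathbb P(\theta\in C_n^0)\to1-\nu .
$$

This is the limit that the estimator would have with independent edges and observed $\tau_i$. In particular, it has no incidental parameter bias.

The length of $\gamma$ again behaves differently. Let $u$ be constant on blocks of $\lfloor\Lambda\rfloor$ pairs and independent between blocks. Multiplying $(\gamma,\alpha)$ by $c$ has the same effect as dividing $u$ by $c$. For $c$ near one, the Kullback–Leibler divergence between the laws of $u$ and $u/c$ is $O((c-1)^2n^2/\Lambda)$. So $|\gamma|$ cannot be estimated uniformly at a rate faster than $\sqrt\Lambda/n$.

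## 5 Discussion

Random sampling of node attributes can take the place of independence among edges. It gives the optimal rate and valid confidence sets for the direction of the homophily parameter, with no model for the dependence.

The argument needs the latent array to be independent of the attributes. It therefore does not cover strategic models in which a threshold reacts to other realized links. It also uses continuous attributes with a smooth density, and Condition 3 is a dense-network condition. We have not optimized the asymptotic variance over $\chi$, and we do not claim that the exponent $1/3$ in Theorem 3 is sharp. Whether rate $1/n$ is attainable with both correlated node parameters and unrestricted dependence remains open.

## 6 Appendix

Positive constants $c,C$ may change from line to line. They never depend on $n$, $b$ or the thresholds. We write $\|\cdot\|_P$ for the $L^P$ norm.

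### 6.1 Preliminaries

**Lemma 6.1.** *Let $A(y,x)$ be smooth with compact support. Let $\Psi(y,x)\in\mathbb R^k$ be smooth near this support, with $\partial_x\Psi$ of rank $k$ on it. Then there is a smooth, compactly supported $\sigma$ such that, for all bounded measurable $\psi$,*

$$
\int A(y,x)\psi(\Psi(y,x))\,dx=\int\sigma(y,z)\psi(z)\,dz .
$$

*Proof.* By a partition of unity and the inverse function theorem, we may use $\Psi$ as $k$ of the coordinates of $x$. Integrating out the others gives $\sigma$. ∎

The function $K_h$ is symmetric and is unchanged when a constant is added to all its arguments. It is $O(h^{-3})$, and it vanishes unless its arguments are within $2h$ of each other. For fixed $z_e$, consider a polynomial of degree less than $s$ in the three differences $z_{e'}-z_e$. Integrating it against $K_h$ in the other three coordinates returns its value at zero. Taylor's formula therefore gives, for $\sigma$ as above on $\mathbb R^4$ and $|\psi|\le1$,

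$$
\int\sigma(z)K_h(z)\psi(z_e)\,dz=\int\sigma(t,t,t,t)\psi(t)\,dt+O(h^s). \tag{3}
$$

No smoothness of $\psi$ is needed.

A function of independent variables is *canonical* if integrating out any one of them gives zero.

**Lemma 6.2.** *Let $P\ge4$. Let $A_B$ be canonical functions of $(X_i)_{i\in B}$, indexed by the $k$-subsets of the nodes and bounded by $M$. Then $\|\sum_BA_B\|_P\le C_{P,k}Mn^{k/2}$. If $k=2$ and $\mathbb E[|A_{ij}|^2\mid X_j]\le\sigma^2$ for all $i\ne j$, then*

$$
\Big\|\sum_{i<j}A_{ij}\Big\|_P\le C_P(n\sigma+Mn^{3/4}).
$$

*Proof.* Grouping the terms by their largest index $j$ gives martingale differences $d_j$. Burkholder's (1973) inequality and Minkowski's inequality give $\|\sum d_j\|_P^2\le C_P\sum\|d_j\|_P^2$. Given $X_j$, the variable $d_j$ is a sum of canonical functions of order $k-1$, so the first claim follows by induction. For $k=2$, Rosenthal's (1970) inequality given $X_j$ yields $\|d_j\|_P\le C_P(\sigma n^{1/2}+Mn^{1/P})$. ∎

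Consider an average $T=\operatorname{avg}_{\mathbf i}G_{\mathbf i}(X_{i_1},\dots,X_{i_4})$, where the function may depend on the labels. Decomposing each summand into canonical parts gives the Hoeffding decomposition $T=\mathbb ET+T_1+\dots+T_4$. If every conditional expectation of $G_{\mathbf i}$ given $k$ arguments is bounded by $M$, Lemma 6.2 gives

$$
\|T_k\|_P\le C_PMn^{-k/2}. \tag{4}
$$

The same holds for averages over pairs.

Finally, we use Theorem 1 of Chen, Dafnis and Paouris (2015). If $u\sim N(0,\Sigma)$ has unit variances and $\|\Sigma\|\le\Lambda$, then $\mathbb E\prod_e\psi_e(u_e)\le\prod_e\{\mathbb E\psi_e(u_e)^\Lambda\}^{1/\Lambda}$ for nonnegative measurable $\psi_e$. Together with Hoeffding's lemma, this gives, for constants $c_e,y_e$,

$$
\mathbb P\Big(\Big|\sum_ec_e\{1(u_e\le y_e)-\Phi(y_e)\}\Big|\ge x\Big)\le2\exp\Big(-\frac{2x^2}{\Lambda\sum_ec_e^2}\Big). \tag{5}
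$$

### 6.2 Proofs for Theorem 1

We condition on the thresholds and treat them as an arbitrary deterministic sequence of arrays. A limit proved for every such sequence is uniform over arrays. Both $q_b$ and $\Delta a$ change sign when the cycle is rotated by one step, so the statements below also hold in rotated form.

**Lemma 6.3.** *The following hold uniformly in $b$, the conditioning values, the edge $e$, $t\in\mathbb R$, $r>0$ and measurable $|\psi|\le1$.*

*(a) The conditional expectation of $|q_b(\mathbf X)|$ is $O(1)$ given any two arguments and $O(h^{-1})$ given any three. Also,*

$$
\mathbb E[|q_b|1(|\mu_{b,e}-t|\le r)\mid X_1,X_3]\le Cr .
$$

*(b) We have $\mathbb E[q_b\mid X_1,X_2]=w_b(X_1,X_2)+O(h^s)$. Here $w_b(x,y)\in b^\perp$ does not depend on $h$, is symmetric in $x,y$, and is smooth and compactly supported in $(b,x,y)$.*

*(c) We have $\mathbb E[q_b\psi(\mu_{b,e})\mid X_1,X_3]=O(h^s)$. Consequently, for every $x$,*

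$$
\mathbb E[w_b(x,X_2)\psi(\mu_b(x,X_2))]=0. \tag{6}
$$

*Proof.* At a regular point, each vertex can move its two incident indices independently. So the map from $(x_2,x_4)$ to all four indices has rank four. The map from $(x_3,x_4)$ to the three indices involving them has rank three, and the map from $x_4$ to its two indices has rank two. Lemma 6.1 applies in each case.

For (a), use $|q_b|\le C\chi|K_h|$. After weighting by $\chi$, the free indices have a bounded, compactly supported density. Integrating the bound on $K_h$ gives the claims.

For (b), put $Q=\chi(I-bb^\top)\Delta g$. The image of $Qf(x_3)f(x_4)\,dx_3dx_4$ under the three differences $\mu_{b,e}-\mu_{b,12}$ has a smooth density. Let $w_b$ be its value at zero, and use the vanishing moments of $K_h$. Symmetry follows from the reflection $1\leftrightarrow2$, $3\leftrightarrow4$, which preserves $q_b$.

For (c), let $\sigma(z)$ be the density of the image of $Qf(x_2)f(x_4)\,dx_2dx_4$ under $m_b$. Exchanging $x_2$ and $x_4$ changes the sign of $Q$, and acts on the indices by $z_{12}\leftrightarrow z_{41}$, $z_{23}\leftrightarrow z_{34}$. Thus $\sigma$ is odd under this reflection, and $\sigma(t,t,t,t)=0$. Now apply (3). To get (6), take $e=12$, integrate over $X_3$, use (b) and let $h\to0$. ∎

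Define

$$
\omega_{ij}(t)=\operatorname*{avg}_{k,l}\{1(t_{ij}\le t)-1(t_{jk}\le t)+1(t_{kl}\le t)-1(t_{li}\le t)\},
$$

$$
A_{ij}=w_\theta(X_i,X_j)\,\omega_{ij}(\mu_\theta(X_i,X_j)),\qquad U_n=4\operatorname*{avg}_{i,j}A_{ij}.
$$

The $A_{ij}=A_{ji}$ are bounded, and they are canonical by (6). Hence $U_n=O_p(n^{-1})$ for every array of thresholds.

**Lemma 6.4.** *Put $\rho=|b-\theta|$. Uniformly over unit vectors $b$,*

$$
S(b)=U_n-J_n(b-\theta)+O(\rho^2)+o_p(1)(n^{-1}+\rho). \tag{7}
$$

*Proof.* Let $G_{\mathbf i}=q_b\Delta a$ be a summand of $S(b)$. Label its nodes $1,\dots,4$ and its thresholds $t_e$.

*Conditional expectations.* Replacing $\theta$ by $b$ in (2) changes $a_e$ only if $|\mu_{b,e}-t_e|\le C\rho$. Parts (a) and (c) of Lemma 6.3 give

$$
\mathbb E[G_{\mathbf i}\mid X_1,X_3]=O(h^s+\rho). \tag{8}
$$

The same bound follows for the mean and for the conditional expectation given any one node.

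Where $q_b\ne0$, all four $\mu_{\theta,e}$ are within $C(h+\rho)$ of $\mu_{b,12}$. Thus $a_e=1(t_e\le\mu_{\theta,12})$ for all $e$, unless $\mu_{b,12}$ is within $C(h+\rho)$ of one of the four thresholds. Parts (a) and (b) give

$$
\mathbb E[G_{\mathbf i}\mid X_1,X_2]=w_\theta(X_1,X_2)\,\Delta\{1(t_e\le\mu_{\theta,12})\}_e+r_{\mathbf i}, \tag{9}
$$

where $|r_{\mathbf i}|\le C$ and $\mathbb E[|r_{\mathbf i}|\mid X_v]\le C(h+\rho)$ for $v=1,2$.

*Fluctuations.* Apply the Hoeffding decomposition to $T=S(b)$. By (4), (8) and Lemma 6.3(a),

$$
\|T_1\|_P\le C_P\frac{h^s+\rho}{n^{1/2}},\qquad
\|T_3\|_P\le\frac{C_P}{hn^{3/2}},\qquad
\|T_4\|_P\le\frac{C_P}{h^3n^2}.
$$

The leading term of (9) is canonical. Averaging it over the labels and summing over the four adjacent pairs of positions gives $U_n$. By (8) and (9), $T_2-U_n$ is $n^{-2}$ times a sum over pairs of bounded canonical functions whose conditional second moments are $O(h+\rho)$. Lemma 6.2 yields

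$$
\|T_2-U_n\|_P\le C_P\{n^{-1}(h+\rho)^{1/2}+n^{-5/4}\}.
$$

Now $\rho^{1/2}/n\le n^{-1/2}(n^{-1}+\rho)$ and $1/s<\kappa<1/3$. So there is $c>0$, not depending on $P$, such that

$$
\|S(b)-\mathbb ES(b)-U_n\|_P\le C_Pn^{-c}(n^{-1}+\rho).
$$

Both $S$ and $\mathbb ES$ are Lipschitz with constant $Ch^{-4}$. Markov's inequality with large $P$, applied on an $n^{-4}$-net of the sphere, shows that $S(b)-\mathbb ES(b)-U_n=o_p(1)(n^{-1}+\rho)$ uniformly.

*The mean.* Put $M(b,b',t)=4\mathbb E[w_b1(\mu_{b'}\ge t)]$ for $b'\in\mathbb R^p$. Rotation symmetry and Lemma 6.3(b) give

$$
\mathbb ES(b)=\int M(b,\theta,t)\,dF_n(t)+O(h^s).
$$

This is bounded, so it suffices to consider small $\rho$. For $b,b'$ near $\theta$, the gradient of $\mu_{b'}$ does not vanish on the support of $w_b$. By Lemma 6.1, $M$ is then smooth, with derivatives bounded uniformly in $t$. Since $M(b,b,t)=0$ by (6),

$$
M(b,\theta,t)=-\partial_{b'}M(\theta,\theta,t)(b-\theta)+O(\rho^2).
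$$

For smooth, compactly supported $\psi$,

$$
\begin{aligned}
\int\psi(t)\,\partial_{b'}M(\theta,\theta,t)\,dt
&=4\mathbb E[w_\theta Z_{12}^\top\psi(\mu_{\theta,12})]\\
&=\lim_{h\to0}\mathbb E[q_\theta\Delta Z^\top\psi(\mu_{\theta,12})]
=\int\psi(t)J(t)\,dt .
\end{aligned}
$$

The second equality uses rotation symmetry and the fact that the indices differ by at most $2h$. The third uses (3) and $\theta^\top J(t)=0$. Hence $\partial_{b'}M(\theta,\theta,t)=J(t)$. Since $h^s=o(n^{-1})$, (7) follows. ∎

**Lemma 6.5.** *With probability tending to one, $B_n$ contains all unit vectors within $n^{-1/2}$ of $\theta$. If $F_n(\mathcal I)$ is bounded away from zero, then $\sup_{b\in B_n}|b-\theta|=o_p(1)$.*

*Proof.* Write $R_n$ as an average, over all orderings of the nodes, of averages over $\lfloor n/4\rfloor$ disjoint tetrads. Each inner average has independent terms. Half-spaces form a Vapnik–Chervonenkis class, so symmetrization gives $\mathbb E\sup_b|R_n(b)-\mathbb ER_n(b)|=O(n^{-1/2})$.

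Let $Z,Z'$ be independent copies of $Z_{12}$. Then

$$
\mathbb ER_n(b)=\mathbb E\big[\{F_n(\theta^\top Z)-F_n(\theta^\top Z')\}\operatorname{sgn}\{b^\top(Z-Z')\}\big].
$$

Since $F_n$ is nondecreasing, $\mathbb ER_n(\theta)-\mathbb ER_n(b)\ge\int\pi(t,b)\,dF_n(t)\ge0$, where

$$
\pi(t,b)=\mathbb P(\theta^\top Z'<t<\theta^\top Z,\ b^\top Z<b^\top Z').
$$

This proves the first claim.

We next show that $\pi(t,b)>0$ if $t$ is informative and $b\ne\theta$. Let $\mathcal Z_t$ be the set of edge covariates of the tetrads balanced at level $t$ with $\chi\prod_vf(x_v)>0$. By regularity, each point of $\mathcal Z_t$ is a limit of support points of $Z$ from both sides of the hyperplane $\theta^\top z=t$. If $\pi(t,b)=0$, it follows that $b^\top z\ge b^\top z'$ for all $z,z'\in\mathcal Z_t$. So $b^\top z$ is constant on $\mathcal Z_t$, and $b^\top\Delta g=0$ on all these tetrads. This forces $b=\pm\theta$. The case $b=-\theta$ is excluded because both sides of the hyperplane have positive probability.

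By Fatou's lemma, $\pi$ is lower semicontinuous. It is therefore bounded away from zero on $\mathcal I\times\{b:|b-\theta|\ge r\}$ for each $r>0$. The second claim follows. ∎

**Lemma 6.6.** *Let $Y=n^{-1}\sum_{i<j}A_{ij}$ and $Y^*=n^{-1}\sum_{i<j}\xi_i\xi_jA_{ij}$. The Prokhorov distance between the law of $Y$ and the conditional law of $Y^*$ tends to zero in probability.*

*Proof.* Expand a mixed moment of order $k$ as a sum over $k$-tuples of pairs. A tuple in which some node occurs exactly once contributes zero, both to the moment of $Y$ and to the conditional moment of $Y^*$. The tuples in which every node present occurs at least twice, and some node more often, involve at most $k-1$ nodes. They contribute $O(n^{-1})$.

Let $M_k$ be $n^{-k}$ times the sum of the products of the relevant coordinates of the $A_{ij}$, over the tuples in which every node present occurs exactly twice. The two moments are $\mathbb EM_k+O(n^{-1})$ and $M_k+O(n^{-1})$. Products on disjoint sets of nodes are independent, so $\operatorname{Var}M_k=O(n^{-1})$. There are at most $(2k-1)!!\,n^k$ such tuples, so $|M_k|\le C^kk!$.

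Every subsequence thus has a further subsequence along which all moments of the two laws converge, almost surely, to the same deterministic limits. The bound $C^kk!$ ensures that these limits determine a unique distribution. Both laws converge to it. ∎

*Proof of Theorem 1.* Given $X_i,X_j$, apply (4) to the average defining $H_{ij}$. By Lemma 6.3(a),

$$
\|H_{ij}(b)-\mathbb E[H_{ij}(b)\mid X_i,X_j]\|_P\le C_P(h^{-1}n^{-1/2}+h^{-3}n^{-1})\le C_Pn^{-c}. \tag{10}
$$

With (9), this gives $\max_{i,j}\mathbb E|H_{ij}(\theta)-A_{ij}|^2\to0$. The products $\xi_i\xi_j$, $i<j$, are orthonormal, so

$$
S^*(\theta)=4\operatorname*{avg}_{i,j}\xi_i\xi_jA_{ij}+o_p(n^{-1}).
$$

By Lemmas 6.4 and 6.6, the Prokhorov distance between the law of $nS(\theta)$ and the conditional law of $nS^*(\theta)$ tends to zero in probability.

Fix a small $r\in(0,\varepsilon)$. When this distance is less than $r$, the number $nc_n(\theta)+\varepsilon$ is at least the $(1-\nu-r)$-quantile of $n|S(\theta)|$, which is nonrandom. Since $\mathbb P(\theta\in B_n)\to1$, the coverage is at least $1-\nu-r-o(1)$. Letting $r\to0$ proves part (1).

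For part (2), Condition 3 lets us assume $F_n(\mathcal I)\ge c$, at the cost of an arbitrarily small probability. Then $J_n$ is uniformly positive definite on $\theta^\perp$. Since $\theta^\top(b-\theta)=-\rho^2/2$, Lemmas 6.4 and 6.5 give

$$
|S(b)|\ge c|b-\theta|-O_p(n^{-1})\quad\text{uniformly on }B_n. \tag{11}
$$

By (9), (10) and the net argument of Lemma 6.4, $\max_{i,j}\sup_b|H_{ij}(b)|=O_p(1)$. Chebyshev's inequality then gives $\sup_bc_n(b)=O_p(n^{-1})$, and (11) proves the claim about $C_n^\varepsilon$.

Let $b_0$ be the unit vector in the direction $\theta+J_n^+U_n$. It lies in $B_n$ with probability tending to one. Since $U_n\in\theta^\perp$, (7) gives $S(b_0)=o_p(n^{-1})$, and hence $S(\widehat\theta)=o_p(n^{-1})$. Now (11) gives the rate. Applying (7) again gives $\widehat\theta-\theta=J_n^+U_n+o_p(n^{-1})$ and $S(\theta)=U_n+o_p(n^{-1})$. ∎

*Proof of Corollary 1.* Take for $\mathcal I$ a compact interval of informative levels with positive length. If $\Sigma\succeq\lambda I$, write $u=u'+\sqrt\lambda\,u''$, where $u''$ is standard normal and independent of $u'$. By Markov's inequality, with probability at least $1-2/M^2$, at least half of the pairs have $|u'_{ij}|\le M$. Given $u'$, these pairs have $t_{ij}\in\mathcal I$ independently, each with probability at least some $c(M)>0$. The law of large numbers gives Condition 3. ∎

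### 6.3 Proof for Theorem 2

(1) Given the attributes, the Kullback–Leibler divergence between the networks under $\gamma$ and $\gamma'$ is at most that between the latent normal vectors. The latter is

$$
\tfrac12\sum_{i<j}\{Z_{ij}^\top(\gamma-\gamma')\}^2\le Cn^2|\gamma-\gamma'|^2 .
$$

Rotate $\gamma$ through an angle $c/n$ with $c$ small. By Pinsker's inequality, the two laws have total variation distance at most $1/2$, which proves the claim.

(2) Write $u_{ij}=\sqrt r\,\zeta+\sqrt{1-r}\,\zeta_{ij}$ with independent standard normal variables. Compare the parameter values $(\gamma,\alpha,1/2)$ and $(c\gamma,c(\alpha+\beta\mathbf 1),1-c^2/2)$, where $1\le c^2\le3/2$. Under both, the network has the form

$$
a_{ij}=1(Z_{ij}^\top\gamma+\alpha_i+\alpha_j+V\ge\zeta_{ij}/\sqrt2),
$$

with a single independent variable $V$. Its law is $N(0,1/2)$ in the first case and $N(2\beta,c^{-2}-1/2)$ in the second. The total variation distance between the two laws of the data is therefore bounded away from one, uniformly in $n$. A consistently estimable quantity must take the same value at both. The choice $c=1$, $\beta=1$ rules out $\alpha_1$. The choice $\beta=0$, applied repeatedly, shows that an estimable function of $\gamma$ is constant on rays. ∎

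### 6.4 Proofs for Theorem 3

Since $n_0=o(n)$, we also write $n$ for the number of remaining nodes. Let $\mathcal G$ be generated by $u$ and the reference variables $W_r$. Given $\mathcal G$, the remaining $W_i$ are still i.i.d. Put $\delta=(\Lambda/n)^{1/2}\log^2n$. Since $\Lambda\ge1$, the assumptions give

$$
\delta\ge n^{-1/2},\qquad h^{-5}\delta\to0,\qquad h^{-6}\delta^3=o(n^{-1}). \tag{12}
$$

Let $\Gamma(t)$ be the matrix on the remaining nodes with zero diagonal and entries $1(t_{ij}\le t)-F(t)$.

**Lemma 6.7.** *On an event in $\mathcal G$ with probability tending to one, the estimates exist and $|\tilde\gamma-\gamma|\le\delta^2$. On this event, $\widehat\alpha_i/|\tilde\gamma|=\tau_i+D_i(W_i)$ for $\mathcal G$-measurable functions $D_i$, and*

$$
\max_i\sup_x|D_i(x)|\le\delta,\qquad \sup_x\big|\operatorname*{avg}_iD_i(x)\big|\le\delta^2,\qquad \sup_t\|\Gamma(t)\|\le n\delta. \tag{13}
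$$

*Proof.* Put $\delta_0=(\Lambda\log n/n_0)^{1/2}=o(\delta)$, and write $\phi=\Phi'$. All bounds below hold with probability tending to one.

*The design.* Let $\mathcal V$ be the space of arrays $y_{rr'}=Z_{rr'}^\top\beta_0+\beta_r+\beta_{r'}$ on the reference set, with norm $|y|_*^2=\operatorname{avg}y_{rr'}^2$.

The matrix $\mathbb E\Delta Z\Delta Z^\top$ is positive definite. Indeed, a null vector is also a null vector of $J(t)$ at an informative level, so it is parallel to $\theta$. But $\theta^\top\Delta Z=\Delta\mu_\theta$ is not almost surely zero, because the four indices have a density on $\{\chi>0\}$.

Now $\Delta y=\Delta Z^\top\beta_0$ and $\operatorname{avg}(\Delta y)^2\le16|y|_*^2$. Also $\operatorname{avg}(\beta_r+\beta_{r'})^2\ge\operatorname{avg}\beta_r^2$. The law of large numbers for $U$-statistics therefore gives

$$
|\beta_0|^2+\operatorname*{avg}_r\beta_r^2\le C|y|_*^2\qquad(y\in\mathcal V). \tag{14}
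$$

We condition on reference variables $W_r$ for which (14) holds.

*The first stage.* Let $y^0\in\mathcal V$ be the true array and $\zeta_{rr'}=a_{rr'}-\Phi(y^0_{rr'})$. By (5), $\operatorname{avg}Z\zeta$ and all row averages of $\zeta$ are $O(\delta_0)$. Thus $|\operatorname{avg}\zeta y|\le C\delta_0|y|_*$ on $\mathcal V$.

The moment equations are the stationarity equations of the strictly convex function $\operatorname{avg}\{\Psi(y)-ay\}$, where $\Psi'=\Phi$. Minimize it over the coefficients within sup-distance one of the truth, and write the minimizer as $y^0+d$. Strong convexity on this box gives $c|d|_*^2\le\operatorname{avg}\zeta d$, so $|d|_*=O(\delta_0)$.

By (14), the derivative in the $r$th node coefficient is a positive multiple of $c_r(\tilde\alpha_r-\alpha_r)+O(\delta_0)$, where $c_r\ge c$. Minimality forces $\max_r|\tilde\alpha_r-\alpha_r|=O(\delta_0)$. The minimizer is therefore interior, and it is the unique solution of the moment equations.

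*Linear functionals.* Let $\ell(y)=\ell_0^\top\beta_0+\operatorname{avg}_r\ell_r\beta_r$ have bounded coefficients that depend only on the $W_r$. Choose $y^\ell\in\mathcal V$ such that $\ell(y)=\operatorname{avg}\phi(y^0)y^\ell y$ for all $y\in\mathcal V$.

Taking $y=y^\ell$ and using (14) gives $|y^\ell|_*\le C$. Taking for $y$ the indicator of the pairs containing $r$ gives $\operatorname{avg}_{r'}\phi(y^0_{rr'})y^\ell_{rr'}=\ell_r/2$. With (14), this bounds each coefficient of $y^\ell$, so its entries are bounded. Taylor expansion of the moment equations and (5) now give

$$
\ell(d)=\operatorname{avg}y^\ell\zeta+O(|d|_*^2)=O(\delta_0^2). \tag{15}
$$

This holds simultaneously for any polynomial number of such functionals. In particular, $|\tilde\gamma-\gamma|=O(\delta_0^2)$.

*The second stage.* For a value $x=(x',\tau)$ in the support of $W_i$, put $y_r(x)=g(x',X_r)^\top\gamma+|\gamma|\tau+\alpha_r$ and

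$$
\zeta_i(x)=\operatorname*{avg}_r\{1(u_{ir}\le y_r(x))-\Phi(y_r(x))\}.
$$

Take an $n^{-2}$-net of the support, and bracket each indicator by shifting $y_r$ at a net point by $\pm Cn^{-2}$. Then (5) gives $\zeta_i(x)=O(\delta_0)$ and $\operatorname{avg}_i\zeta_i(x)=O(\delta_0^2)$, uniformly in $i$ and $x$.

By monotonicity, the second-stage equation with $W_i=x$ has a solution $\widehat\alpha_i(x)=|\gamma|\tau+O(\delta_0)$. Taylor's formula gives

$$
\{\widehat\alpha_i(x)-|\gamma|\tau\}\operatorname*{avg}_r\phi(y_r(x))=\zeta_i(x)-\ell_x(d)+O(\delta_0^2),
$$

where $\ell_x(d)=\operatorname{avg}_r\phi(y_r(x))\{g(x',X_r)^\top(\tilde\gamma-\gamma)+\tilde\alpha_r-\alpha_r\}$. By (15) on the net and Lipschitz continuity, $\sup_x|\ell_x(d)|=O(\delta_0^2)$. The first two bounds in (13) follow for $D_i(x)=\widehat\alpha_i(x)/|\tilde\gamma|-\tau$. We set $D_i=0$ outside the support.

*The spectral bound.* Apply (5) to the quadratic forms of $\Gamma(t)$ on a $1/4$-net of the unit sphere. For each $t$, this gives $\|\Gamma(t)\|\le C(n\Lambda)^{1/2}$ outside an event of probability $e^{-n}$. Use this at the quantiles $F^{-1}(k/n)$, noting that $\Gamma(\pm\infty)=0$. The bound extends to intermediate $t$, since the indicators increase with $t$ and the spectral norm is entrywise monotone on nonnegative matrices. ∎

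From now on we condition on $\mathcal G$ and assume the conclusions of Lemma 6.7. Let $S,H_{ij}$ be computed from $W$, and $\widehat S,\widehat H_{ij}$ from $\widehat W$. Lemmas 6.3, 6.4 and 6.6 and the bound (10) apply to $W$ without change, because we still have $\mu_b-\mu_{b'}=(b-b')^\top g$ and $\Delta\mu_b=b^\top\Delta g$.

**Lemma 6.8.** *Uniformly in $b$, we have $\widehat S(b)-S(b)=o_p(1)(n^{-1}+|b-\theta|)$ and $\max_{i,j}|\widehat H_{ij}(b)-H_{ij}(b)|\to0$.*

*Proof.* Derivatives of $q$ of order $k$ are $O(h^{-3-k})$. Hence $\widehat H_{ij}-H_{ij}=O(h^{-4}\delta)$, and $\widehat S-S$ is Lipschitz in $b$ with constant $Ch^{-5}\delta$. By (12), it remains to prove that $\widehat S(\theta)-S(\theta)=o_p(n^{-1})$.

We first extend Lemma 6.3(c). If $\partial$ is a derivative of order at most two in $\tau_1,\tau_3$, then for $|\psi|\le1$,

$$
\mathbb E[(\partial q_\theta)\psi(\mu_{\theta,e})\mid W_1,W_3]=O(h^s). \tag{16}
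$$

To see this, note that derivatives of $Q$ in $\tau_1,\tau_3$ remain odd under $x_2\leftrightarrow x_4$. On $K_h$, the two derivatives act as $\partial_{z_{12}}+\partial_{z_{41}}$ and $\partial_{z_{23}}+\partial_{z_{34}}$. By translation invariance, the results differ only in sign. We may thus use the operator that does not involve $z_e$, and move it onto the density $\sigma$ by integration by parts. It commutes with the reflection in Lemma 6.3(c), so the differentiated density still vanishes on the diagonal. Now (3) gives (16).

Expand $q_\theta(\widehat W_{\mathbf i})$ to second order in the four errors. The remainder is $O(h^{-6}\delta^3)$. Apart from constant factors, each linear or quadratic term has the form

$$
T=\operatorname*{avg}_{\mathbf i}\ (\partial q_\theta)(W_{\mathbf i})\,D_{i_v}(W_{i_v})\,\big[D_{i_{v'}}(W_{i_{v'}})\big]\,1(t_e\le\mu_{\theta,e}).
$$

Here $\partial=\partial_{\tau_v}$ or $\partial_{\tau_v}\partial_{\tau_{v'}}$, and the bracketed factor occurs only in the second case. By rotation, take $v=1$.

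By (4) and $n^{-1/2}\le\delta$, the components $T_2,T_3,T_4$ are $O_p(h^{-5}\delta^3)$. So is $T_1$ for a quadratic term. If the term is linear, or if $v'\in\{1,3\}$, then (16) bounds its mean and its first-order components at positions 1 and 3 by $Ch^s$. Up to the reflection $2\leftrightarrow4$, two quantities remain: the first-order component at position 2 of a linear term, and the mean of a quadratic term with $v'=2$.

For fixed $\mathbf x$, put

$$
V_j(\mathbf x)=\operatorname*{avg}_{\mathbf i:\,i_2=j}D_{i_1}(x_1)\,1\{t_e\le\mu_{\theta,e}(\mathbf x)\}.
$$

We claim that $\operatorname{avg}_jV_j(\mathbf x)^2\le C\delta^4$. Write the indicator as $F+\Gamma_e$, evaluated at $\mu_{\theta,e}(\mathbf x)$, and let $D=(D_i(x_1))_i$. Allowing repeated labels changes $V_j$ by $O(\delta/n)$. The contribution of $F$ contains the factor $\operatorname{avg}_iD_i(x_1)$, which is at most $\delta^2$ in absolute value. So does the contribution of $\Gamma$ when $e$ is $23$ or $34$. For $e=12$ that contribution is $(\Gamma D)_j/n$, and for $e=41$ it is $\mathbf 1^\top\Gamma D/n^2$. By (13), both have root mean square at most $\delta^2$. This proves the claim.

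The remaining first-order component is an average of independent centered variables. Its variance is at most $Cn^{-1}h^{-8}\,\mathbb E\operatorname{avg}_jV_j^2$, so it is $O_p(h^{-4}\delta^3)$. The remaining mean is $\mathbb E[(\partial q_\theta)\operatorname{avg}_jD_j(W_2)V_j]$, which is $O(h^{-5}\delta^3)$ by the Cauchy–Schwarz inequality. Altogether,

$$
\widehat S(\theta)-S(\theta)=O_p(h^{-6}\delta^3+h^s)=o_p(n^{-1}).\qquad∎
$$

*Proof of Theorem 3.* By (13), $\sup_t|F_n(t)-F(t)|=O(\delta)$. Hence $J_n\to\bar J$, which is positive definite on $\theta^\perp$. By Lemma 6.7, the new set $B_n$ has both properties in Lemma 6.5. In view of Lemma 6.8, the proof of Theorem 1 gives

$$
\widehat\theta-\theta=\bar J^+U_n+o_p(n^{-1}).
$$

It also shows that the multipliers consistently estimate the law of $n\widehat S(\theta)$. It remains to identify the limit of $U_n$. We use the method of moments, as in the theory of generalized quadratic forms [de Jong (1987)].

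Let $\omega(t)$ be the matrix $(\omega_{ij}(t))$ with zero diagonal. Up to $O(n^{-1})$, its off-diagonal entries are those of $\Gamma(t)$ centered by rows and columns. By (13), $\omega(t)-\Gamma(t)$ has Frobenius norm $O(n\delta)$. Uniformly in $t$, we thus have

$$
\|\omega(t)\|=O(n\delta),\qquad \operatorname*{avg}_{i,j}\omega_{ij}(t)^2\to F(t)\{1-F(t)\}.
$$

The second relation gives $\operatorname{Var}(\sqrt N\,U_n)\to\Omega$.

In the proof of Lemma 6.6, each tuple contributing to $\mathbb EM_k$ is a disjoint union of cycles. Up to $O(n^{-1})$, the sum over its labels factorizes over these cycles. A cycle of length $l$ contributes the expectation of a bounded factor times

$$
n^{-l}\operatorname{tr}\{\omega(\mu_{\theta,12})\omega(\mu_{\theta,23})\cdots\omega(\mu_{\theta,l1})\}.
$$

For $l\ge3$ this is $O(\delta)$, as we see by bounding two factors in Frobenius norm and the others in spectral norm. Only the tuples whose pairs are matched two by two remain, and these give the normal moments. Hence $\sqrt N\,U_n\xrightarrow{d}N(0,\Omega)$.

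Finally, $w_\theta$ is not almost surely zero, since otherwise the last display in the proof of Lemma 6.4 would give $J\equiv0$. So $\Omega\ne0$, and the norm of the limiting normal vector has a continuous distribution function that is strictly increasing on $[0,\infty)$. The multiplier quantile therefore converges, and the coverage of $C_n^0$ tends to $1-\nu$. These limits do not depend on $\mathcal G$, so they also hold unconditionally. ∎
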